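\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ub}{\underline{\beta}}
\DeclareMathOperator{\diag}{diag}

\title{Rank-One Worst Cases for Greedy Degree and PageRank Network Protection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The protection of a directed network against an SIS virus under a fixed budget is considered. Zargham and Preciado showed that protecting the nodes of highest out-degree or PageRank can have efficiency zero, and can have arbitrarily small efficiency on a strongly connected weighted digraph. We prove both statements in a few lines, for any budget that fully protects $k$ of $N$ nodes, $1\le k<N$. The proof uses a weight matrix of rank one, which makes the objective linear and lets one inequality settle both rankings. It needs no PageRank computation and no limiting argument. The network has self-loops, as the model permits, and a short variant removes them when $k\le N-2$.
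\end{abstract}

\section{Introduction}
If only a few machines in a network can be protected from a virus, how much can be lost by choosing the most central ones? In a directed network the entire benefit of the budget can be lost. This note gives a short explanation.

Many protection heuristics start by ranking the nodes. Hayashi et al.~\cite{HMM} rank by degree, and Chung et al.~\cite{CHT} use PageRank. Preciado et al.~\cite{PZEJP} instead compute an optimal allocation by geometric programming, for suitable cost functions, which gives a benchmark for the heuristics.

Against this benchmark, Zargham and Preciado~\cite{ZP} showed that the degree and PageRank strategies can have efficiency zero (their Theorem~2), and arbitrarily small efficiency on strongly connected digraphs (their Theorem~4). Their argument has three stages. They join an independent set to a directed cycle and solve for its PageRank vector. They then add weak edges between all pairs of nodes and solve for PageRank again. Finally they let the weak edges vanish, using continuity of the eigenvalues and of the optimal value. The survey~\cite{survey} presents the same construction, and we know of no other proof. In related settings, Saha et al.~\cite{SAPV} give lower bounds for edge-removal heuristics on undirected graphs, and Delmas et al.~\cite{DDZ} find the best and worst vaccination strategies in several explicit models.

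We replace the three stages by one calculation. From~\cite{ZP} we keep the idea of decoy nodes, which catch the virus easily but hardly pass it on. We realize it with a weight matrix of rank one, so that the relevant eigenvalue is a trace. This device is the separable mixing of Diekmann et al.~\cite{DHM}, and it is known to make vaccination problems linear; see, for example, Ball and Sirl~\cite{BS}. To rank two nodes we compare two rows of a matrix, a weighted form of the neighborhood-inclusion principle of Schoch and Brandes~\cite{SB}. Our contribution is a network to which both ideas apply. No result of these papers is assumed.

\section{The Network Protection Problem}
The model and the definitions are those of~\cite{ZP}.

\subsection{Preliminaries}
A network on $V=\{1,\dots,N\}$ is given by a nonnegative $N\times N$ matrix $W$. The pair $(i,j)\in V\times V$ is an edge when $W_{ij}>0$. Self-loops are allowed; the strongly connected networks of~\cite{ZP} have one at every node. A prime denotes transposition, $\one$ is the all-ones vector, and $\lambda_1(M)$ is an eigenvalue of $M$ of largest real part.

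\subsection{Virus spreading model}
Node $i$ has infection rate $\beta_i\in[\ub,\bar\beta]$, where $0<\ub<\bar\beta$, and recovery rate $\delta$. With $B=\diag(\beta)$, the mean-field infection probabilities obey
\[
\dot p=(BW-\delta I)p-\diag(p)BWp .
\]
The decay rate of the linearization at $p=0$ is
\[
\epsilon(\beta)=\delta-\operatorname{Re}\lambda_1(BW).
\]
Holding a node at rate $\beta_i$ costs $f(\beta_i)$, and the budget is $C$.

\begin{problem}\label{prob}
Maximize $\epsilon(\beta)$ over $\beta\in[\ub,\bar\beta]^N$ subject to $\sum_i f(\beta_i)\le C$. Write $\epsilon^*$ for the optimal value.
\end{problem}

\subsection{Greedy, Centrality Based Strategies}
\begin{definition}
The \textbf{efficiency} of a feasible allocation is
\[
Q(\beta)=\frac{\epsilon(\beta)-\epsilon(\bar\beta\one)}{\epsilon^*-\epsilon(\bar\beta\one)} .
\]
We call the numerator the \textbf{gain} of $\beta$. The denominator is at least the gain of any feasible allocation.
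\end{definition}

\begin{definition}
To \textbf{protect} a set $A\subseteq V$ is to choose $\beta_i=\ub$ on $A$ and $\beta_i=\bar\beta$ elsewhere. Let $C=kf(\ub)$ for an integer $1\le k<N$. For a centrality vector $v$, the \textbf{greedy strategy} $\hat\beta_v$ protects $k$ nodes with the largest entries of $v$. The protected fraction is $r=k/N$.
\end{definition}

This definition presupposes that the greedy strategy is affordable, as it is when $f(\bar\beta)=0$. All nodes share the same cost function, so protecting any other $k$ nodes is then feasible too. We use nothing else about $f$.

The out-degree vector is $DEG=W\one$. For $\alpha\in(0,1)$, the PageRank vector is the positive probability vector satisfying
\[
PR=\frac{\alpha}{N}\one+(1-\alpha)(I+W)D^{-1}PR,
\]
where $D$ is the diagonal matrix of column sums of $I+W$.\footnote{This is the walk of~\cite{ZP}, which stays in place or moves against an edge. The normalizing constants printed in equations (17) and (24) there differ slightly from the column sums. This does not affect our proofs: for any positive diagonal $D$, the dominant eigenvector of $\frac{\alpha}{N}\one\one'+(1-\alpha)(I+W)D^{-1}$ is positive and ranks the nodes as in \eqref{rank}.} Thus each of the two centralities ranks the nodes in the same order as a vector
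\begin{equation}\label{rank}
y=(I+W)x\qquad\text{with all }x_i>0 .
\end{equation}
Indeed, take $x=\one$ for $DEG$ and $x=D^{-1}PR$ for $PR$.

\section{Analytical Results}
The case $\Gamma=0$ of the following statement gives Theorem~2 of~\cite{ZP}, and the case $\Gamma>0$ gives their Theorem~4.

\begin{theorem}\label{main}
Let $1\le k<N$, $C=kf(\ub)$ and $\Gamma\ge0$. There is a weighted digraph on $N$ nodes, with self-loops, on which
\[
0\le Q(\hat\beta_{DEG})=Q(\hat\beta_{PR})\le\Gamma
\]
for every $\alpha\in(0,1)$. It is weakly connected, and it is strongly connected if $\Gamma>0$.
\end{theorem}

\begin{IEEEproof}
Let $S=\{1,\dots,k\}$ and $\gamma=\Gamma/(2k)$. Take $W=uw'$, where
\[
u=(\underbrace{2,\dots,2}_{k},1,\dots,1)',\quad
w=(\underbrace{\gamma,\dots,\gamma}_{k},1,\dots,1)'.
\]
Every node has an edge to node $N$, and all edges are present if $\Gamma>0$.

Let $i\in S$ and $j\notin S$. In \eqref{rank} we have $w'x\ge x_j$, so
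\[
y_i=x_i+2w'x>x_j+w'x=y_j .
\]
Hence both greedy strategies protect exactly $S$.

The matrix $BW=(Bu)w'$ has rank one, so its eigenvalues are $0$ and its trace, which is positive. Therefore
\begin{equation}\label{linear}
\epsilon(\beta)=\delta-2\gamma\sum_{i\in S}\beta_i-\sum_{j\notin S}\beta_j .
\end{equation}
Protecting $S$ gains $2k\gamma(\bar\beta-\ub)=\Gamma(\bar\beta-\ub)$. Protecting any $k$ nodes that include node $N$ gains at least $\bar\beta-\ub$. The efficiency of protecting $S$ therefore lies in $[0,\Gamma]$.
\end{IEEEproof}

\begin{remark}
The two variants noted in~\cite{ZP} also follow.

(a) \emph{In-degree, and PageRank for the walk along the edges.} Replace $W$ by $W'$. These centralities of $W'$ are the vectors $DEG$ and $PR$ of $W$. The function $\epsilon$ is unchanged, because $BW'$ also has rank one and has the same trace as $BW$.

(b) \emph{Total degree.} Suppose that $m=N-k$ exceeds $k$, which is weaker than the condition imposed in~\cite{ZP}. Replace the entries $2$ of $u$ by $a=2N$, and put $\gamma=\Gamma/(ak)$. The proof goes through with $a$ in place of $2$. The total degree vector is $(m+k\gamma)u+(m+ak)w$. Its entries on $S$ exceed the others by at least
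\[
(a-1)m-(m+ak)=a(m-k)-2m>0,
\]
so this centrality selects $S$ as well.
\end{remark}

Both theorems of~\cite{ZP} are now proved. The zero-efficiency example there happens to be unweighted and free of self-loops, although the theorem does not ask for this. The following supplement recovers these features. Its range includes every size covered in~\cite{ZP}, where $k\le N-3$. In part (i) the network is that of~\cite{ZP} with the cycle shortened to two nodes, and part (ii) borrows their perturbation step.

\begin{theorem}\label{loopless}
Let $1\le k\le N-2$ and $C=kf(\ub)$. Among digraphs on $N$ nodes without self-loops there are

(i) an unweighted, weakly connected one with $Q(\hat\beta_{DEG})=Q(\hat\beta_{PR})=0$ for every $\alpha\in(0,1)$;

(ii) for each $\Gamma>0$, a weighted, strongly connected one with $Q(\hat\beta_{DEG})=Q(\hat\beta_{PR})\le\Gamma$ for every $\alpha\in(0,1)$.
\end{theorem}

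\begin{IEEEproof}
For $0\le\gamma<1$ let $w=(\gamma,\dots,\gamma,1,1)'$. Put $W_{ij}=w_j$ for $i\ne j$, and $W_{ii}=0$. This network is unweighted and weakly connected if $\gamma=0$, and strongly connected otherwise.

In \eqref{rank} we have $y_i=w'x+(1-w_i)x_i$, so the last two nodes rank strictly below the rest. The rest are interchangeable. Both greedy strategies therefore have the same gain $g(\gamma)$ as protecting $\{1,\dots,k\}$. Let $h(\gamma)$ be the gain when node $1$ of this set is replaced by node $N$.

At $\gamma=0$ the first $N-2$ columns of $BW$ vanish, and its eigenvalues are $0$ and $\pm(\beta_{N-1}\beta_N)^{1/2}$. Hence $g(0)=0$ and $h(0)=\bar\beta-(\bar\beta\ub)^{1/2}>0$, which proves (i). Eigenvalues depend continuously on the entries of a matrix, so $g$ and $h$ are continuous. For small $\gamma>0$ we thus have $h(\gamma)>0$ and $Q\le|g(\gamma)|/h(\gamma)\le\Gamma$, which proves (ii).
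\end{IEEEproof}

\section{Computational Results}
We illustrate Theorem~\ref{main} with the parameters used in~\cite{ZP}: $N=9$, $k=C=3$, $\bar\beta=0.5$, $\ub=0.01$, $\delta=0.3$ and $f(\beta)=(0.5/\beta-1)/49$. The budget constraint becomes $\sum_i1/\beta_i\le312$, and Problem~\ref{prob} can be solved by hand.

Write \eqref{linear} as $\delta-\sum_ic_i\beta_i$ and let $s=\sum_i\sqrt{c_i}$. The Cauchy--Schwarz inequality gives $\sum_ic_i\beta_i\ge s^2/312$, with equality at $\beta_i=s/(312\sqrt{c_i})$. This point is feasible for the two positive values of $\Gamma$ in Table~\ref{tab}. For $\Gamma=0$ the optimum spends nothing on $S$ and sets the other six rates to $1/51$. In each case the budget suffices to make the decay rate positive, while the greedy strategies leave it negative.

\begin{table}[h]
\centering
\caption{Decay rates and greedy efficiency on the rank-one network}
\label{tab}
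\begin{tabular}{c|cccc}
$\Gamma$ & No protection & Greedy & Optimal & $Q$\\ \hline
$0$    & $-2.7000$ & $-2.7000$ & $0.1824$ & $0$\\
$0.03$ & $-2.7150$ & $-2.7003$ & $0.1728$ & $0.0051$\\
$0.12$ & $-2.7600$ & $-2.7012$ & $0.1604$ & $0.0201$
\end{tabular}
\end{table}

\section{Conclusion}
In the network $W=uw'$ of Theorem~\ref{main}, $u_i$ measures how exposed node $i$ is and $w_i$ how infectious it is. Out-degree and PageRank select the nodes with large $u_i$, whereas the benefit of protecting a node is proportional to $u_iw_i$. Making $w_i$ small, or zero, on the most exposed nodes yields both theorems of Zargham and Preciado. The resulting network depends only on $N$, $k$ and $\Gamma$, and not on the rates, the cost function or the PageRank parameter.

\begin{thebibliography}{10}
\bibitem{HMM} Y. Hayashi, M. Minoura, and J. Matsukubo. Recoverable prevalence in growing scale-free networks and the effective immunization. arXiv:cond-mat/0305549, 2003.

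\bibitem{CHT} F. Chung, P. Horn, and A. Tsiatas. Distributing antidote using PageRank vectors. \emph{Internet Mathematics}, 6(2):237--254, 2009.

\bibitem{PZEJP} V. M. Preciado, M. Zargham, C. Enyioha, A. Jadbabaie, and G. Pappas. Optimal resource allocation for network protection against spreading processes. \emph{IEEE Transactions on Control of Network Systems}, 1, 2014. arXiv:1309.6270.

\bibitem{ZP} M. Zargham and V. Preciado. Worst-case scenarios for greedy, centrality-based network protection strategies. arXiv:1401.5753, 2014.

\bibitem{survey} V. M. Preciado, M. Zargham, C. Enyioha, C. Nowzari, S. Han, M. Ogura, A. Jadbabaie, and G. Pappas. Bio-inspired framework for allocation of protection resources in cyber-physical networks. arXiv:1503.03537, 2015.

\bibitem{SAPV} S. Saha, A. Adiga, B. A. Prakash, and A. K. S. Vullikanti. Approximation algorithms for reducing the spectral radius to control epidemic spread. arXiv:1501.06614, 2015.

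\bibitem{DDZ} J.-F. Delmas, D. Dronnier, and P.-A. Zitt. Optimal vaccination: various (counter) intuitive examples. arXiv:2112.08756, 2021.

\bibitem{DHM} O. Diekmann, J. A. P. Heesterbeek, and J. A. J. Metz. On the definition and the computation of the basic reproduction ratio $R_0$ in models for infectious diseases in heterogeneous populations. \emph{Journal of Mathematical Biology}, 28(4):365--382, 1990.

\bibitem{BS} F. Ball and D. Sirl. Evaluation of vaccination strategies for SIR epidemics on random networks incorporating household structure. arXiv:1611.04818, 2016.

\bibitem{SB} D. Schoch and U. Brandes. Re-conceptualizing centrality in social networks. \emph{European Journal of Applied Mathematics}, 27(6):971--985, 2016.
\end{thebibliography}
\end{document}
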